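\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F}
\newcommand{\Normal}{\mathcal N}
\newcommand{\one}{\mathds 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dif}{\,\mathrm d}

\begin{document}

\title[Motif counts in exchangeable hypergraphs]{A two-sided Berry--Esseen bound for motif counts in exchangeable hypergraphs with a sparse shadow}
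\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the copies of a fixed motif among the first $n$ vertices of an arbitrary exchangeable uniform hypergraph on $\N$, whose law may depend on $n$, and we standardize the count given the latent variable. Its Wasserstein distance to the normal law is bounded from above and from below by constant multiples of the truncated Lyapunov ratio of the number of copies through one vertex, up to an additive error of order $\sqrt\rho+n^{-1/2}$. Here $\rho$ is the probability that two given vertices lie in a common hyperedge, and the constants depend only on the number of vertices of the motif. When $\rho\to0$, in particular for every sparse exchangeable graph, the count is therefore asymptotically normal if and only if the local counts satisfy Lindeberg's condition, and a vanishing conditional skewness is sufficient. No regularity or non-degeneracy is required of the hypergraphon. The criterion fails in general if $\rho$ does not tend to zero. As an application, we obtain the threshold of asymptotic normality in sparse layered hypergraph models.
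\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Malliavin--Stein method bounds the distance between a functional and the Gaussian law by means of the derivatives of the functional. The first derivative measures the effect of one coordinate and gives terms of Lindeberg type. The second derivative, often in the guise of contractions or of a fourth cumulant, detects the interactions which produce chi-square and higher chaos limits. For sums of independent variables only the first kind of term is present, and the theory is complete. The Lindeberg--Feller theorem gives a criterion, and the Berry--Esseen inequality can be reversed up to a remainder \cite{HB}. We show that motif counts in exchangeable hypergraphs with a sparse shadow obey the same theory, although they are sums of several chaoses.

For the Erd\H os--R\'enyi graph, the criterion of asymptotic normality is due to Ruci\'nski \cite{Ru}, the rates to \cite{BKR,PS}, and the extension to hypergraphs to de Jong \cite{dJ96}. For a fixed dense graphon, the limit depends on the degeneracy of the count and need not be Gaussian \cite{JN,BCJ}, and rates are given in \cite{KR,Zh}. Sparse graphs are usually studied by multiplying a fixed graphon by a small factor \cite{BCL,ZX,CCCB}, or model by model, as in \cite{ZFH}. The general theorems for U-statistics with varying kernels and for locally dependent sums give sufficient conditions \cite{DP,CSZ,GU}. Decreusefond and Vuong \cite{DV} built a Malliavin structure for conditionally independent variables and applied it to a hypergraph with two random layers. They left open the case of an exchangeable hypergraph generated by an arbitrary hypergraphon. This is the question we address.

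Let $\tilde N$ be the number of copies of a motif among $n$ vertices, standardized given the latent variable $Z$ of the hypergraph. For a hypergraphon, $Z$ is trivial and this is the usual standardization. Let $\tilde Y$ be the number of copies through one vertex, centered and divided by the same standard deviation. The shadow of the hypergraph is the graph of the pairs covered by a hyperedge, and $\rho$ denotes its expected density. Our main result, Theorem~\ref{thm:main}, reads
\[
c\,\Lambda-C\bigl(\sqrt\rho+n^{-1/2}\bigr)\le d_W(\tilde N,\Normal)\le C\bigl(\Lambda+\sqrt\rho\bigr),
\qquad \Lambda=n\,\E\bigl[\tilde Y^2\wedge|\tilde Y|^3\bigr].
\]
The constants depend only on the number of vertices of the motif. The hypergraphon is thus allowed to change with $n$ in any way. If $\rho\to0$, Lindeberg's condition for $\tilde Y$ is necessary and sufficient for the central limit theorem, with no spectral condition. This covers all sparse exchangeable graphs, and all exchangeable hypergraphs with $o(n^2)$ hyperedges on average. In the upper bound, $\Lambda$ may be replaced by the absolute conditional skewness of $\tilde N$ plus $n^{-1/2}$. Hence the moment criterion sought in \cite{DV} holds in this regime, and it involves the third moment instead of the fourth.

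The reason is that the second derivatives of a count are nonnegative, and that they add up to a multiple of the first derivative. Related observations have been used before. Jammalamadaka and Janson \cite{JJ} proved a central limit theorem for U-statistics of order two under uniform bounds on the kernel and on its absolute marginal. Fourth moment theorems for nonnegative kernels are known on the Poisson space \cite{LP} and under Bernoulli sampling of vertices \cite{BDM}. With a fixed number of vertices there is a further difficulty: the first chaos may cancel, and the variance is then much smaller than the sums of positive terms on which such arguments rely. For instance, the method of \cite{BKR}, applied to the edge count of a regular graphon, gives a bound of order at least $n\rho^{3/2}$. We keep two first derivatives centered and use positivity for the second derivative only. Our identities adapt the interpolation of Chatterjee \cite{Ch}, and the upper bound is a relative of the second-order Poincar\'e inequalities \cite{LPS}. The lower bound rests on an approximate form of Harris' inequality.

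The result has two limitations. It does not describe dense shadows, for which the criterion is false and the term $\sqrt\rho$ cannot be improved (Examples~\ref{ex:graph} and~\ref{ex:hyper}). Moreover, the two bounds match only when $\Lambda$ dominates the additive error. Below that level, arguments tailored to a model, such as those of \cite{BKR} for the Erd\H os--R\'enyi graph, can give better rates.

Section~\ref{sec:structure} introduces the difference operators. Section~\ref{sec:identities} establishes a covariance identity and decoupling inequalities. Section~\ref{sec:normal} contains the bounds for general nonnegative U-statistics of an exchangeable array. They are applied to hypergraphs in Section~\ref{sec:motif}, which ends with the layered models.

\section{Discrete Malliavin structure of an exchangeable array}
\label{sec:structure}

\subsection{Preliminaries}

Let $(\xi_S)$ be independent uniform variables on $[0,1]$, indexed by the finite subsets $S$ of $\N$. The latent variable is $Z=\xi_\emptyset$. It is frozen until Section~\ref{sec:motif}. For $B\subset\N$, let $\F_B=\sigma(\xi_S:\emptyset\ne S\subset B)$. A random variable \emph{avoids} the vertex $x$ if it is $\F_{\N\setminus\{x\}}$-measurable. We write $B\cup x$ and $B\setminus x$ when adding or removing one vertex.

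Fix $d\ge2$ and $n\ge 2d$. For each set $I$ of $d$ vertices, let
\[
f_I=\mathsf f\bigl((\xi_S)_{\emptyset\neq S\subset I}\bigr),
\]
where $\mathsf f$ is \emph{nonnegative}, square-integrable and invariant under the permutations of $I$. For a finite set $B$, put
\[
F(B)=\sum_{I\subset B,\ |I|=d}f_I,\qquad W(B)=F(B)-\E F(B).
\]
The joint law of these variables is invariant under the permutations of $\N$, and variables built on disjoint vertex sets are independent. We assume that $\var F([n])=1$ and write $W=W([n])$.

The letters $c$ and $C$ denote positive constants that depend only on $d$, and so do the constants in $O(\cdot)$. We use the functions
\[
\varphi(y)=|y|\,(|y|\wedge1),\qquad \psi(y)=y^2\,(|y|\wedge1).
\]
By comparing $|y|$ with $|v|$, one checks that
\begin{equation}\label{eq:elem}
(|y|\wedge1)\,|v|\le\varphi(y)+\varphi(v),\qquad |v|\,\varphi(y)\le\psi(y)+\psi(v).
\end{equation}
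We also have $(|y|\wedge 1)^2\le\varphi(y)\le y^2$.

\subsection{Difference operators}

\begin{definition}[Local counts]
For distinct vertices $x,b$ outside $B$, set
\[
N_x(B)=F(B\cup x)-F(B),\qquad N_{xb}(B)=N_x(B\cup b)-N_x(B),
\]
and $M(B)=\E[N_x(B)\mid\F_{\N\setminus\{x\}}]$.
\end{definition}

Thus $N_x(B)$ is the sum of the $f_I$ with $x\in I\subset B\cup x$, and $N_{xb}(B)$ is the sum of the $f_I$ with $\{x,b\}\subset I\subset B\cup\{x,b\}$. Both are nonnegative. The variable $M(B)$ is $\F_B$-measurable and does not depend on the choice of $x$. We define
\[
\delta=\E N_n([n-1]),\qquad Y_x(B)=N_x(B)-\delta,\qquad \Lambda=n\,\E\psi\bigl(Y_n([n-1])\bigr).
\]
Note that $Y_x(B)\ge-\delta$, and that $W(B\cup x)=W(B)+Y_x(B)$ when $|B|=n-1$.

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item If $|B|=n-1$, then $\var F(B)\le1$, $\;1\le n\E Y_x(B)^2\le d$ and $\|M(B)-\delta\|_2\le C/n$. Moreover $(8n)^{-1/2}\le\Lambda\le d$.
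\item If $|B|=n-2$, then $\var N_{xb}(B)\le C/n^2$. If in addition $\delta\le1$, then $n\E Y_x(B)^2\le C$ and $n\E\psi(Y_x(B))\le\Lambda+C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For $|I\cap J|=j$, conditional independence gives
\[
\zeta_j:=\cov(f_I,f_J)=\var\E[f_I\mid\F_{I\cap J}]\ge0,\qquad\zeta_0=0.
\]
Hence the variances of $F(B)$ and $N_x(B)$ increase with $B$. Counting the pairs $(I,J)$ yields
\begin{equation}\label{eq:variance}
\var F([n])\ge c\sum_{j=1}^d n^{2d-j}\zeta_j .
\end{equation}
For $|B|=n-1$, we have $n\var N_x(B)=\sum_{I,J\subset[n]}|I\cap J|\cov(f_I,f_J)$, which lies in $[1,d]$. Given $\F_B$, the variables $N_x(B)$ and $N_{x'}(B)$ are independent, so that
\[
\var M(B)=\cov\bigl(N_x(B),N_{x'}(B)\bigr)\le C\sum_j n^{2d-2-j}\zeta_j\le C/n^2.
\]
The same count bounds $\var N_{xb}(B)$ for $|B|=n-2$. The bounds on $\Lambda$ follow from $\psi(y)\le y^2\le\varepsilon^2+\psi(y)/\varepsilon$ with $\varepsilon=(2n)^{-1/2}$.

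If $|B|=n-2$, then $\E Y_x(B)=-\delta(d-1)/(n-1)$, whence the bound on the second moment. Finally, $Y_x(B)_+\le Y_x(B\cup b)_+$ and $\psi(Y_x(B)_-)\le\delta\,Y_x(B)^2$.
\end{proof}

\section{Functional identities}
\label{sec:identities}

Fix distinct vertices $x$, $x'$ and $b_j,b'_j,c_j$ for $1\le j\le n-1$. Let
\[
B=\{b_1,\dots,b_{n-1}\},\quad B'=\{b'_1,\dots,b'_{n-1}\},\quad B_i=\{b_1,\dots,b_i,c_{i+1},\dots,c_{n-1}\},
\]
where $0\le i\le n-1$, and
\[
W_0=W(B),\quad W_0'=W(B'),\quad Y=Y_x(B),\quad V_i=Y_x(B_i),\quad \bar V_i=M(B_i)-\delta .
\]
Each $V_i$ has the law of $Y$. The variable $W'_0$ has the law of $W_0$ and is independent of $(Y,V_i)$. Sums over $i$ run from $0$ to $n-1$. For $\Psi:\R^3\to\R$, we write
\[
\langle\Psi\rangle=\sum_i\E\Psi(W_0,Y,V_i),\qquad\langle\Psi\rangle'=\sum_i\E\Psi(W'_0,Y,V_i).
\]
For a function $u$ and $T\in[1,\infty]$, we set
\[
\Psi^T_u(w,y,v)=(v\wedge T)\int_0^{y\wedge T}u(w+s)\dif s .
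\]
We call $u$ \emph{admissible} if $|u|\le1$ and $|u(a)-u(a')|\le|a-a'|\wedge1$ for all $a,a'$.

\subsection{Covariance identity}

\begin{proposition}\label{prop:cov}
Assume that $g$ is Lipschitz, or that $|g'(w)|\le 2|w|$ and $f_I\in L^3$. Then
\begin{equation}\label{eq:cov}
\E[Wg(W)]=\sum_i\E\bigl[(g(W_0+Y)-g(W_0))(V_i-\bar V_i)\bigr].
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
For two sets $D,D'$ of size $n$, the quantity $\E[g(W(D))W(D')]$ depends only on $|D\cap D'|$. It vanishes for disjoint sets and equals $\E[Wg(W)]$ for equal sets. The set $B\cup x$ shares $i+1$ vertices with $B_i\cup x$, and $i$ vertices with $B_i\cup x'$. By telescoping,
\[
\E[Wg(W)]=\sum_i\E\bigl[g(W_0+Y)\,(Y_x(B_i)-Y_{x'}(B_i))\bigr].
\]
Exchanging $x$ and $x'$ shows that we may subtract $g(W_0)$ from the first factor. That factor avoids $x'$, so $Y_{x'}(B_i)$ can then be replaced by $\bar V_i$.
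\end{proof}

For $u$ admissible with primitive $g$, define
\[
\mathcal S(u)=\E[Wg(W)-u(W)],\qquad \bar u(s)=\E u(W_0+s),\qquad\nu=\sum_i\E[YV_i].
\]

\begin{corollary}\label{cor:stein}
For $u$ admissible,
\begin{align}
\mathcal S(u)&=\langle\Psi_u^\infty\rangle-\bar u(0)\,\nu+O(n^{-1/2}),\label{eq:stein}\\
\langle\Psi_u^\infty\rangle'-\bar u(0)\,\nu&=\sum_i\E[V_i\,\Gamma_u(Y)],\label{eq:decoupled}
\end{align}
where $\Gamma_u(y)=\int_0^y(\bar u(s)-\bar u(0))\dif s$ satisfies $|\Gamma_u|\le\varphi$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:stein}]
By Lemma~\ref{lem:moments}, the $\bar V_i$ contribute at most $n\|Y\|_2\|\bar V_0\|_2\le Cn^{-1/2}$ to \eqref{eq:cov}. The choice $g(w)=w$ gives $\nu=1+O(n^{-1/2})$. Since $|\E u(W)-\bar u(0)|\le\E|Y|\le Cn^{-1/2}$, we obtain \eqref{eq:stein}. Identity \eqref{eq:decoupled} follows by integrating out $W_0'$.
\end{proof}

\begin{lemma}\label{lem:main-term}
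If $0\le\Gamma(y)\le y^2$ for all $y$, and the expectations below are finite, then
\[
\sum_i\E[V_i\,\Gamma(Y)]\ge\frac nd\,\E[Y_+\Gamma(Y)]-d\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main-term}]
We have $V_i+\delta\ge N_x(\{b_1,\dots,b_i\})$. As $Y$ is symmetric in the vertices of $B$,
\[
\E\bigl[N_x(\{b_1,\dots,b_i\})\Gamma(Y)\bigr]=\binom{i}{d-1}\binom{n-1}{d-1}^{-1}\E[N_x(B)\Gamma(Y)].
\]
These coefficients add up to $n/d$. It remains to use $N_x(B)\ge Y_+$ and $n\E\Gamma(Y)\le d$.
\end{proof}

\subsection{Decoupling}

We now compare $\langle\Psi_u^T\rangle$ with $\langle\Psi_u^T\rangle'$. Given $i$ and $1\le j\le n-1$, write $b=b_j$, $b'=b'_j$ and
\begin{gather*}
\Theta=\{b'_1,\dots,b'_{j-1},b_{j+1},\dots,b_{n-1}\},\qquad Q=Y_b(\Theta),\qquad Q'=Y_{b'}(\Theta),\\
Y^-=Y_x(B\setminus b),\qquad V^-=Y_x(B_i\setminus b),\\
(A_1,U_1)=(Y-Y^-,V_i),\qquad(A_2,U_2)=(V_i-V^-,Y^-).
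\end{gather*}
Thus $A_1=N_{xb}(B\setminus b)$, while $A_2=N_{xb}(B_i\setminus b)$ if $j\le i$ and $A_2=0$ otherwise. In particular $A_1,A_2\ge0$. For a family $X$ of random variables indexed by $(i,j,l)$, put
\[
\Sigma[X]=\sum_i\sum_{j=1}^{n-1}\sum_{l=1}^2\E[A_l\,X_{ijl}].
\]
Inside $\Sigma$, we omit the indices, so that $U$ stands for $U_l$.

\begin{proposition}\label{prop:second}
For $u$ admissible,
\[
\langle\Psi_u^T\rangle-\langle\Psi_u^T\rangle'=\Sigma\bigl[(\alpha-\alpha')(U\wedge T)\bigr],
\]
where $\alpha$ lies in the closed convex hull of $0$ and of the increments $u(a+Q)-u(a)$, $a\in\R$, and $\alpha'$ has the same property with $Q'$. If $f_I\in L^3$, the identity also holds for $u(w)=w$ and $T=\infty$, with $\alpha=Q$ and $\alpha'=Q'$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Write $\Psi=\Psi_u^T$ and turn $B$ into $B'$ one vertex at a time. We have $W(\Theta\cup b)=w+Q$ and $W(\Theta\cup b')=w+Q'$ for one and the same $\F_\Theta$-measurable variable $w$. The $j$-th step therefore contributes
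\[
\E\bigl[\Psi(w+Q,Y,V_i)-\Psi(w+Q',Y,V_i)\bigr].
\]
The analogous expectation with $(Y^-,V^-)$ in place of $(Y,V_i)$ is zero, because this pair avoids both $b$ and $b'$, which can be exchanged. Hence the contribution equals $\E[\mathcal D(Q)-\mathcal D(Q')]$, where
\[
\mathcal D(z)=\Psi(w+z,Y,V_i)-\Psi(w,Y,V_i)-\Psi(w+z,Y^-,V^-)+\Psi(w,Y^-,V^-).
\]
With $k_z(s)=u(w+z+s)-u(w+s)$, this reads
\[
\mathcal D(z)=(V_i\wedge T)\int_{Y^-\wedge T}^{Y\wedge T}k_z(s)\dif s+(V_i\wedge T-V^-\wedge T)\int_0^{Y^-\wedge T}k_z(s)\dif s .
\]
The map $y\mapsto y\wedge T$ is nondecreasing and $1$-Lipschitz. So the $l$-th term is the product of $A_l(U_l\wedge T)$, of an average of $k_z$, and of a number in $[0,1]$. For $T=\infty$, this number can be taken equal to $1$.
\end{proof}

The next lemma is the step in which the second differences are summed and disappear.

\begin{lemma}\label{lem:sum}
Let $\chi\ge0$ be measurable and let $X$ be one of $U,Q,Q'$. Then
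\[
\Sigma[\chi(X)]\le Cn\,\sup\E\bigl[N_y(D)\,\chi(Y_z(D'))\bigr],
\]
where the supremum is over $|D|=n-1$, $|D'|\in\{n-2,n-1\}$, $y\notin D$ and $z\notin D'$. For $X=Q'$, the bound also holds with $M(D)$ in place of $N_y(D)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The variable $U_1=V_i$ does not depend on $j$, and $\sum_jA_1=(d-1)N_x(B)$. This settles the terms with $X=U$ and $l=1$.

In all the other nonzero terms, $A_l=N_{yr}(D_0)$ with $|D_0|=n-2$ and $\{y,r\}=\{x,b\}$, where $r$ can be chosen so that $X$ avoids $r$. Indeed, $U_2$ avoids $b$, while $Q$ and $Q'$ avoid $x$. Take new vertices $r_1,\dots,r_n$ and let $D_1=D_0\cup\{r_1,\dots,r_n\}$. By exchangeability and positivity,
\[
n\,\E[N_{yr}(D_0)\chi(X)]=\sum_{m=1}^n\E[N_{yr_m}(D_0)\chi(X)]\le\E[N_y(D_1)\chi(X)].
\]
Now $N_y(D_1)$ is the average of $N_y(D)$ over the subsets $D\subset D_1$ of size $n-1$, multiplied by $\binom{2n-2}{d-1}/\binom{n-1}{d-1}\le C$. There are at most $2n^2$ terms, which gives the bound. If $X=Q'$, then $y=b$ and $X$ also avoids $y$, so $N_y(D)$ may be replaced by $M(D)$.
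\end{proof}

\begin{corollary}\label{cor:sums}
If $\delta\le1$, then
\begin{align}
\Sigma[\varphi(U)+\varphi(Q)+\varphi(Q')]&\le C(\Lambda+\delta),\label{eq:S1}\\
\Sigma[U_-^2+Q_-^2]&\le C\delta,\label{eq:S2}\\
\Sigma[(|Q'|\wedge1)^2]&\le C(\delta+n^{-1/2}).\label{eq:S3}
\end{align}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sums}]
Put $X=Y_y(D)$ and $X'=Y_z(D')$. We have $N_y(D)\le\delta+|X|$ and $X'_-\le\delta$. With \eqref{eq:elem}, this gives
\begin{align*}
N_y(D)\,\varphi(X')&\le\delta X'^2+\psi(X)+\psi(X'),\\
N_y(D)\,(X'_-)^2&\le\delta X'^2+\delta|X||X'|,\\
M(D)\,(|X'|\wedge1)^2&\le\delta X'^2+|M(D)-\delta|\,|X'|.
\end{align*}
Apply Lemma~\ref{lem:sum}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments}.
\end{proof}

\begin{proposition}[Decoupling inequalities]\label{prop:decoupling}
Let $\delta\le1$ and let $u$ be admissible.
\begin{enumerate}
\item We have $|\langle\Psi_u^\infty\rangle-\langle\Psi_u^\infty\rangle'|\le C(\Lambda+\delta)$.
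\item If $u$ is $R^{-1}$-Lipschitz, then $|\langle\Psi_u^1\rangle-\langle\Psi_u^1\rangle'|\le C(\Lambda+\delta)/R$.
\item If $u$ is nondecreasing, $T<\infty$ and $0<\tau\le1$, then
\[
\langle\Psi_u^T\rangle\ge\langle\Psi_u^T\rangle'-C\tau\Lambda-C\,\frac T\tau\,(\delta+n^{-1/2}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:decoupling}]
We use Proposition~\ref{prop:second}. For (1), we have $|\alpha|\le|Q|\wedge1$, so $|\alpha U|\le\varphi(Q)+\varphi(U)$ by \eqref{eq:elem}. For (2), we have $|\alpha|\le|Q|/R$, and $|U\wedge1|=|U|\wedge1$ because $U\ge-1$. Thus $|\alpha\,(U\wedge1)|\le(\varphi(Q)+\varphi(U))/R$. The same bounds hold for $\alpha'$ with $Q'$, and \eqref{eq:S1} gives both claims.

In case (3), $\alpha$ has the sign of $Q$. Since $(U\wedge T)^2\le T\varphi(U)$, we get
\begin{align*}
\alpha\,(U\wedge T)&\ge-(|Q|\wedge1)\,U_--Q_-\,|U\wedge T|\ge-\tau\bigl(\varphi(Q)+\varphi(U)\bigr)-\frac T\tau\,(U_-^2+Q_-^2),\\
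|\alpha'\,(U\wedge T)|&\le\tau\varphi(U)+\frac T\tau\,(|Q'|\wedge1)^2 .
\end{align*}
We conclude with \eqref{eq:S1}--\eqref{eq:S3}.
\end{proof}

\section{Applications to normal approximation}
\label{sec:normal}

Let $\Normal$ be a standard normal variable. The distance $d_W(W,\Normal)$ is the supremum of $|\E h(W)-\E h(\Normal)|$ over the $1$-Lipschitz functions $h$. It is at most $2$ when $\E W^2=1$. Throughout this section, $W$, $\Lambda$ and $\delta$ are those of Section~\ref{sec:structure}.

\subsection{A bound by first differences}

\begin{theorem}\label{thm:upper}
We have $d_W(W,\Normal)\le C\bigl(\Lambda+(\delta\wedge1)\bigr)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\delta\le1$. For $h$ $1$-Lipschitz, the Stein equation $g'(w)-wg(w)=h(w)-\E h(\Normal)$ has a solution such that $|g'|\le\sqrt{2/\pi}$ and $g'$ is $2$-Lipschitz \cite[Lemma 2.4]{CGS}. Then $u=g'/2$ is admissible. By Corollary~\ref{cor:stein} and Proposition~\ref{prop:decoupling}(1),
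\[
|\mathcal S(u)|\le\sum_i\E\bigl[|V_i|\varphi(Y)\bigr]+C(\Lambda+\delta+n^{-1/2}).
\]
The sum is at most $2\Lambda$ by \eqref{eq:elem}, and $n^{-1/2}\le3\Lambda$ by Lemma~\ref{lem:moments}.
\end{proof}

\subsection{The reverse inequality}

\begin{theorem}\label{thm:lower}
There is a $1$-Lipschitz function $h$, depending only on $d$, such that $\E h(\Normal)=0$ and
\[
\E h(W)\ge c\,\Lambda-C\bigl((\delta\wedge1)+n^{-1/2}\bigr).
\]
\end{theorem}

Proposition~\ref{prop:decoupling}(3) suggests a nondecreasing $u$. The corresponding test function would grow quadratically, however. We therefore bring $u$ back to zero, slowly and far to the left. The next lemma serves to remove the large jumps from this correction.

\begin{lemma}\label{lem:mono}
Let $-1\le u\le0$, $\;1\le T\le T'\le\infty$ and $y,v\ge-\delta$. Then
\[
\Psi_u^{T'}(w,y,v)\le\Psi_u^T(w,y,v)+\delta(y^2+v^2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
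The function $k(y)=-\int_0^yu(w+s)\dif s$ is nondecreasing and $1$-Lipschitz, it vanishes at $0$, and $\Psi_u^T=-(v\wedge T)\,k(y\wedge T)$. If $y,v\ge0$, this expression is nonincreasing in $T$. If $v<0$, then $\Psi_u^{T'}-\Psi_u^T\le\delta(y-1)_+$. If $y<0$, the difference is at most $\delta(v-1)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume first that $\delta\le1$ and set $\varepsilon=\delta+n^{-1/2}$. The parameters $\tau\le1$, $R\ge3$ and $T\ge1$ are chosen at the end, and until then $C$ does not depend on them. Let
\[
u_1(w)=\Bigl(\frac{w-3}6\vee(-1)\Bigr)\wedge0,\qquad u_2(w)=\Bigl(\frac{w+R}R\vee(-1)\Bigr)\wedge0,\qquad u=u_1-u_2 .
\]
The three functions are admissible and take values in $[-1,0]$. The function $u$ vanishes outside $[-2R,3]$, so $\int|u|\le3R$. Hence, by \eqref{eq:elem},
\[
|\Psi_u^\infty-\Psi_u^T|\le3R\bigl((v-T)_++|v|\one_{\{y>T\}}\bigr)\le\frac{3R}T\bigl(2\psi(v)+\psi(y)\bigr).
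\]
Together with \eqref{eq:stein}, this yields
\begin{equation}\label{eq:split}
\mathcal S(u)\ge I_1-I_2-\frac{9R}T\Lambda-C\varepsilon,\qquad I_m=\langle\Psi^T_{u_m}\rangle-\bar u_m(0)\,\nu .
\end{equation}

\emph{The term $I_1$.} Apply Proposition~\ref{prop:decoupling}(3), then Lemma~\ref{lem:mono} with $T'=\infty$, then \eqref{eq:decoupled}. We obtain
\[
I_1\ge\sum_i\E[V_i\,\Gamma_{u_1}(Y)]-C\tau\Lambda-C\frac T\tau\varepsilon .
\]
Since $u_1$ is nondecreasing, $\Gamma_{u_1}\ge0$. By Chebyshev's inequality, $\Prob(|W_0|\le2)\ge3/4$, so that $\bar u_1(s)-\bar u_1(0)\ge(s\wedge1)/8$ for $s\ge0$. Thus $\Gamma_{u_1}(y)\ge\varphi(y)/16$ for $y\ge0$. We also have $n\E\psi(Y_+)\ge\Lambda-d\delta$. Lemma~\ref{lem:main-term} now gives
\begin{equation}\label{eq:I1}
I_1\ge\frac\Lambda{16d}-C\tau\Lambda-C\frac T\tau\varepsilon .
\end{equation}

\emph{The term $I_2$.} Lemma~\ref{lem:mono} lets us lower the truncation level from $T$ to $1$. By Proposition~\ref{prop:decoupling}(2),
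\[
I_2\le\langle\Psi^1_{u_2}\rangle'-\bar u_2(0)\,\nu+C\Lambda/R+C\delta .
\]
For $y,v\ge-1$, the difference $\E\Psi^1_{u_2}(W_0',y,v)-\bar u_2(0)\,yv$ equals
\[
(v\wedge1)\int_0^{y\wedge1}(\bar u_2(s)-\bar u_2(0))\dif s+\bar u_2(0)\bigl((y\wedge1)(v\wedge1)-yv\bigr).
\]
The first term is at most $|v|\varphi(y)/R$. As $|\bar u_2(0)|\le\Prob(W_0<-R)\le R^{-2}$, the second is at most $R^{-2}(|v|\varphi(y)+|y|\varphi(v))$. By \eqref{eq:elem},
\begin{equation}\label{eq:I2}
I_2\le C\Lambda/R+C\delta .
\end{equation}

\emph{Conclusion.} From \eqref{eq:split}--\eqref{eq:I2},
\[
\mathcal S(u)\ge\Bigl(\frac1{16d}-C\tau-\frac CR-\frac{9R}T\Bigr)\Lambda-C\frac T\tau\varepsilon .
\]
Choose $\tau$ and $R$, and then $T$, in terms of $d$ only, so that the bracket is at least $1/(32d)$. Let $g(w)=\int_0^wu(s)\dif s$. The function $wg(w)-u(w)$ is $6R$-Lipschitz, and it has mean zero under the normal law by integration by parts. We take for $h$ this function divided by $6R$.

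If $\delta>1$, the claim holds for the same $h$ with a large enough $C$, because $\E h(W)\ge-2$ and $\Lambda\le d$.
\end{proof}

\subsection{Third moment phenomenon}

\begin{theorem}\label{thm:third}
If $f_I\in L^3$, then
\[
d_W(W,\Normal)\le C\bigl(|\E W^3|+(\delta\wedge1)+n^{-1/2}\bigr).
\]
\end{theorem}

\begin{lemma}\label{lem:L3}
If $f_I\in L^3$, then
\[
\|W\|_3+\|W_0\|_3\le C\sqrt n\,\|Y\|_3,\qquad\|M(B)-\delta\|_3\le C\|Y\|_3/\sqrt n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:L3}]
We have $\|W_0\|_3\le\|W\|_3+\|Y\|_3$. Identity \eqref{eq:cov} with $g(w)=w|w|$ and H\"older's inequality give
\[
\|W\|_3^3\le2n\|Y\|_3^2\,\bigl(2\|W\|_3+3\|Y\|_3\bigr),
\]
which proves the first bound.

Let $D_t$ be a set of $t$ vertices outside $B$, and let $P(t)=\E[W(B\cup D_t)\mid\F_B]$. Sorting the sets $I$ according to $|I\cap D_t|$ shows that $P$ is a random polynomial of degree at most $d$. Moreover $P(1)-P(0)=M(B)-\delta$. Lagrange interpolation at $n,2n,\dots,(d+1)n$ gives
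\[
|P(1)-P(0)|\le\frac Cn\sum_{r=1}^{d+1}|P(rn)| .
\]
For $|D|\ge n$, the variable $W(D)$ is $\binom{|D|}d/\binom nd$ times an average of variables distributed as $W$. Thus $\|P(rn)\|_3\le C\|W\|_3$, and the second bound follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
We may assume that $\delta\le1$ and that $n$ exceeds a constant depending on $d$. Let $L=n\E|Y|^3$, so that $\Lambda\le L$. By Theorem~\ref{thm:upper}, it is enough to show that $L\le C(|\E W^3|+\delta)$.

Apply \eqref{eq:cov} with $g(w)=w^2/2$, and let $\Psi=\Psi_u^\infty$ with $u(w)=w$. Since $W_0$ and $\bar V_i$ avoid $x$,
\[
\E\bigl[(W_0Y+Y^2/2)\bar V_i\bigr]=\E\bigl[W_0(M(B)-\delta)\bar V_i\bigr]+\tfrac12\E[Y^2\bar V_i].
\]
This is $O(\|Y\|_3^3/\sqrt n)$ by Lemma~\ref{lem:L3}. With Proposition~\ref{prop:second}, we get
\begin{equation}\label{eq:skew}
\tfrac12\E W^3=\langle\Psi\rangle'+\Sigma[(Q-Q')U]+O(L/\sqrt n).
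\end{equation}
As $\E W'_0=0$ and $n\E Y_-^3\le d\delta$, Lemma~\ref{lem:main-term} gives
\[
\langle\Psi\rangle'=\tfrac12\sum_i\E[V_iY^2]\ge\frac L{2d}-C\delta .
\]
Next, for $0<\tau\le1$,
\[
(Q-Q')U\ge-\tau(Q^2+2U^2)-\tau^{-1}(U_-^2+Q_-^2+Q'^2).
\]
The argument of Lemma~\ref{lem:moments}(2) shows that $n\E|Y_z(D')|^3\le L+C\delta$ for $|D'|=n-2$. So Lemma~\ref{lem:sum} and H\"older's inequality give $\Sigma[Q^2+U^2]\le C(L+\delta)$. The last part of Lemma~\ref{lem:sum}, combined with Lemma~\ref{lem:L3}, gives $\Sigma[Q'^2]\le C\delta+CL/\sqrt n$. Inserting these bounds and \eqref{eq:S2} into \eqref{eq:skew}, we obtain
\[
\tfrac12\E W^3\ge\Bigl(\frac1{2d}-C\tau-\frac C{\tau\sqrt n}\Bigr)L-\frac{C\delta}\tau .
\]
It remains to fix $\tau$ small and then take $n$ large.
\end{proof}

\section{Application to motif estimation}
\label{sec:motif}

\subsection{Exchangeable random hypergraphs}

Let $k\ge2$. A random $k$-uniform hypergraph $\HH$ on $\N$ is exchangeable if its law is invariant under the permutations of $\N$. By the Aldous--Hoover theorem (see \cite{Au} and \cite[Chapter 7]{Ka}), it can be realized as
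\[
e\in\HH\iff\xi_e\le\mathsf w\bigl((\xi_S)_{S\subsetneq e}\bigr),
\]
with $\mathsf w$ measurable and invariant under the permutations of $e$. If $\mathsf w$ does not depend on $Z=\xi_\emptyset$, it is called a hypergraphon, or a graphon when $k=2$.

A motif $G$ is a $k$-uniform hypergraph with $d$ vertices and at least one hyperedge. Let $N$ be the number of copies of $G$ in the restriction of $\HH$ to $[n]$, and let $N_1$ be the number of those which contain the vertex $1$. In Subsection~\ref{sec:counts}, one may count either all copies or induced copies. We assume that $\sigma_Z^2=\var(N\mid Z)>0$ almost surely, and we put
\[
\tilde N=\frac{N-\E[N\mid Z]}{\sigma_Z},\qquad\tilde Y=\frac{N_1-\E[N_1\mid Z]}{\sigma_Z}.
\]

\begin{definition}[Shadow density]
The shadow density $\rho$ is the probability that some hyperedge $e\in\HH$ satisfies $\{1,2\}\subset e\subset[n]$.
\end{definition}

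For a graph, $\rho$ is the edge density. In general, $\binom n2\rho$ is at most $\binom k2$ times the expected number of hyperedges inside $[n]$.

\subsection{Motif counts}
\label{sec:counts}

\begin{lemma}\label{lem:sparse}
Let $\HH$ be generated by a hypergraphon, and let $n\ge2d$. Then $\delta=\E N_1/\sqrt{\var N}$ satisfies $\delta\wedge1\le C\sqrt\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Divide all counts by $\sqrt{\var N}$, and let $f_I$ count the copies with vertex set $I$. We are then in the setting of Section~\ref{sec:structure}. Let $N_{12}$ count the copies which contain $1$ and $2$, and let $N_{12}^*$ count the copies which have a hyperedge containing both. Each copy has $\binom d2$ pairs of vertices, at least one of which is covered by a hyperedge. By exchangeability, $\E N_{12}\le\binom d2\E N^*_{12}$. Moreover $N^*_{12}\le N_{12}$ and $\Prob(N^*_{12}>0)\le\rho$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moments}(2) give
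\[
\E N_{12}\le\binom d2\sqrt\rho\,\|N_{12}\|_2\le\binom d2\sqrt\rho\,\Bigl(\E N_{12}+\frac Cn\Bigr).
\]
If $\binom d2\sqrt\rho\le1/2$, it follows that $\delta=\frac{n-1}{d-1}\E N_{12}\le C\sqrt\rho$. Otherwise there is nothing to prove.
\end{proof}

\begin{theorem}[Two-sided Berry--Esseen bound]\label{thm:main}
Let $\HH$ be any exchangeable $k$-uniform hypergraph on $\N$, let $G$ be a motif with $d$ vertices, and let $n\ge2d$. Assume that $\sigma_Z>0$ almost surely, and set $\Lambda=n\E[\tilde Y^2\wedge|\tilde Y|^3]$. Denote by $d_W(\tilde N,\Normal\mid Z)$ the distance to the normal law of the conditional law of $\tilde N$ given $Z$. Then, with constants depending only on $d$,
\[
c\,\Lambda-C\bigl(\sqrt\rho+n^{-1/2}\bigr)\le d_W(\tilde N,\Normal)\le\E\,d_W(\tilde N,\Normal\mid Z)\le C\bigl(\Lambda+\sqrt\rho\bigr).
\]
Furthermore,
\[
\E\,d_W(\tilde N,\Normal\mid Z)\le C\Bigl(\E\bigl[\,|\E[\tilde N^3\mid Z]|\wedge1\bigr]+\sqrt\rho+n^{-1/2}\Bigr).
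\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $Z$, the hypergraph is generated by a hypergraphon. Let $\Lambda_Z$ and $\rho_Z$ be the corresponding conditional quantities. Then $\E\Lambda_Z=\Lambda$ and $\E\sqrt{\rho_Z}\le\sqrt\rho$. The two upper bounds follow by integrating Theorems~\ref{thm:upper} and~\ref{thm:third}, using Lemma~\ref{lem:sparse} and $d_W\le2$. The middle inequality is the convexity of $d_W$. Finally, the function $h$ of Theorem~\ref{thm:lower} does not depend on $Z$, so that
\[
d_W(\tilde N,\Normal)\ge\E\bigl[\E[h(\tilde N)\mid Z]\bigr]\ge c\,\E\Lambda_Z-C\bigl(\E\sqrt{\rho_Z}+n^{-1/2}\bigr).\qedhere
\]
\end{proof}

\begin{corollary}[Lindeberg criterion]\label{cor:lindeberg}
Fix a motif $G$. For each $n$, let $\HH_n$ be an exchangeable hypergraph as in Theorem~\ref{thm:main}, observed on $[n]$. If $\rho_n\to0$, the following are equivalent:
\begin{enumerate}
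\item $\tilde N_n$ converges in law to $\Normal$;
\item $d_W(\tilde N_n,\Normal\mid Z)\to0$ in probability;
\item $n\,\E\bigl[\tilde Y_n^2\,\one_{\{|\tilde Y_n|>\varepsilon\}}\bigr]\to0$ for every $\varepsilon>0$.
\end{enumerate}
They hold as soon as $\E[\tilde N_n^3\mid Z]\to0$ in probability.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lindeberg}]
As $\E\tilde N_n^2=1$, statement (1) is equivalent to $d_W(\tilde N_n,\Normal)\to0$. For $\varepsilon\le1$, we have
\[
\varepsilon y^2\one_{\{|y|>\varepsilon\}}\le\psi(y)\le\varepsilon y^2+y^2\one_{\{|y|>\varepsilon\}}.
\]
Since $n\E\tilde Y_n^2\le d$, statement (3) is equivalent to $\Lambda_n\to0$. Theorem~\ref{thm:main} gives all the claims.
\end{proof}

\begin{example}[Regular graphons]\label{ex:graph}
Count the edges for a graphon whose degree function is constant, equal to $\rho\le1/2$. This includes the random geometric graphs on spheres of any dimension. Then $\var N=\binom n2\rho(1-\rho)$, and $N_1$ is binomial with parameters $n-1$ and $\rho$. Hence $\Lambda\le C(n^{-1/2}+(n\sqrt\rho)^{-1})$, and
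\[
d_W(\tilde N,\Normal)\le C\Bigl(\sqrt\rho+\frac1{n\sqrt\rho}\Bigr).
\]

In particular, color the vertices independently and uniformly with $K\ge2$ colors, and join the vertices of equal color, so that $\rho=1/K$. For fixed $K$, we have $\Lambda\to0$. But $N$ is an affine function of Pearson's statistic, so $\tilde N$ tends to a standardized $\chi^2_{K-1}$ variable. Testing with the sine function shows that this law is at distance at least $cK^{-1/2}$ from the normal law for large $K$. Thus the assumption $\rho_n\to0$ cannot be dropped, and the term $\sqrt\rho$ of the upper bound has the right order.
\end{example}

\begin{example}[Sparse hyperedges, dense shadow]\label{ex:hyper}
Use two colors, and keep each monochromatic triple with probability $p$, where $p\to0$ and $np\to\infty$. Let $N$ be the number of hyperedges. If the color classes have sizes $n/2\pm s$, the mean of $N$ given the colors is a constant plus $p(n-2)s^2/2$. The variance given the colors is $O(pn^3)=o(p^2n^4)$. So $\tilde N$ tends to a standardized $\chi^2_1$ variable. Yet $\|N_1-\E N_1\|_3=O(pn^{3/2})$, whence $\Lambda=O(n^{-1/2})$. The density of the hyperedges therefore cannot replace that of the shadow.
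\end{example}

\subsection{Layered models}

Let $\HH^0$ be generated by an arbitrary $k$-uniform hypergraphon, and let $p_2,\dots,p_k\in(0,1]$. Each set $S$ with $2\le|S|\le k$ is declared open with probability $p_{|S|}$, independently of the other sets and of $\HH^0$. A hyperedge of $\HH^0$ belongs to $\HH$ if all its subsets of size at least $2$ are open. Then $\HH$ is again generated by a hypergraphon. For $k=2$, this is the usual sparse graphon model. For $k=3$ and $\HH^0$ complete, it is the model $\mathbb T^{(3)}(n,p_2,p_3)$ of \cite{DV}.

Call \emph{face} of $G$ a set of at least two vertices contained in a hyperedge of $G$. For $D\subset V(G)$, let
\[
\pi(D)=\prod_{S\subset D,\ S\text{ a face}}p_{|S|},\qquad\Phi=\min_{D\subset V(G),\ |D|\ge2}n^{|D|}\pi(D).
\]
Note that $\Phi\le n^2p_2$. Let $t$ be the probability that a given labeled copy of $G$ is contained in $\HH^0$. Here $N$ counts all copies, induced or not.

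\begin{theorem}\label{thm:layered}
Assume that $t\ge t_0>0$, $n\ge2d$ and $\var N>0$. Then
\[
d_W(\tilde N,\Normal)\le C_{d,t_0}\Bigl(\frac1{\sqrt\Phi}+\frac{\sqrt\Phi}n\Bigr).
\]
Let $\HH^0$ and the $p_j$ depend on $n$, with $t\ge t_0$ and $\Phi=o(n^2)$; the latter holds if $p_2\to0$. Then $\tilde N$ is asymptotically normal if and only if $\Phi\to\infty$.
\end{theorem}

For $k=2$ and a fixed graphon, asymptotic normality above the threshold is the subject of \cite{CCCB}. Example~\ref{ex:hyper} shows that the condition $\Phi=o(n^2)$ cannot be removed.

\begin{proof}[Proof of Theorem~\ref{thm:layered}]
In this proof, the constants may also depend on $t_0$. We count labeled copies, which does not change $\tilde N$. Thus $N=\sum_\gamma\one_\gamma$, where $\gamma$ runs over the injections of $V(G)$ into $[n]$ and $\one_\gamma$ indicates that $\gamma(G)\subset\HH$. Write $\pi=\pi(V(G))$, $a=n^d\pi$ and $\sigma^2=\var N$. Let $D$ attain the minimum in $\Phi$.

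\emph{The variance.} If $\pi(D)>t_0^2/(2(d!)^2)$, then $\Phi\ge cn^2$ and the bound is trivial. Assume the contrary. Let $\gamma$ and $\gamma'$ agree on $D$ and have otherwise disjoint images. Given $\F_{\gamma(D)}$, the events $\{\gamma(G)\subset\HH^0\}$ and $\{\gamma'(G)\subset\HH^0\}$ are independent and equally likely. By Jensen's inequality, $\E[\one_\gamma\one_{\gamma'}]\ge t^2\pi^2/\pi(D)$. For the unnormalized counts, it follows that
\[
\zeta_{|D|}\ge\frac{t^2\pi^2}{\pi(D)}-(d!\,\pi)^2\ge\frac{c\,\pi^2}{\pi(D)} .
\]
By \eqref{eq:variance}, $\sigma^2\ge ca^2/\Phi$. Therefore $\delta\le Ca/(n\sigma)\le C\sqrt\Phi/n$.

\emph{The local count.} Write $\tilde Y=Y'+Y''$ with $Y'=\E[\tilde Y\mid\xi_{\{1\}}]$. Since $\E[\one_\gamma\mid\xi_{\{1\}}]\le\pi$ and $\E\one_\gamma\ge t_0\pi$, we have $|Y'|\le C\delta$. Hence $n\E|Y'|^3\le C\delta$.

Next, $\sigma Y''$ is the sum of the variables $\one_\gamma-\E[\one_\gamma\mid\xi_{\{1\}}]$ over the injections whose image contains $1$. Call two such injections adjacent if their images share a vertex other than $1$. In the expansion of $\E(\sigma Y'')^4$, a term vanishes when one of its injections is adjacent to none of the others. The remaining terms consist of two adjacent pairs or of one connected quadruple. Each is bounded in absolute value by $16$ times the probability that all the faces of its four copies are open. Therefore
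\[
\sigma^4\,\E Y''^4\le C(S_2^2+S_4),
\]
where $S_r$ is the sum of the analogous probabilities over the connected $r$-tuples.

Enumerate a connected tuple so that each injection after the first is adjacent to an earlier one. The first injection contributes at most $Ca/n$. For a later one, let $D'\subset V(G)$ be the set of the vertices mapped into earlier images, so that $|D'|\ge2$. There are at most $Cn^{d-|D'|}$ choices, and the faces not contained in $D'$ are new. This injection thus contributes at most $Cn^{d-|D'|}\pi/\pi(D')\le Ca/\Phi$. We get $S_r\le C(a/n)(a/\Phi)^{r-1}$, and so
\[
n\,\E Y''^4\le C(n^{-1}+\Phi^{-1}).
\]
As $n\E Y''^2\le d$, the Cauchy--Schwarz inequality gives $n\E|Y''|^3\le C(n^{-1/2}+\Phi^{-1/2})$. Altogether, $\Lambda\le C(\delta+n^{-1/2}+\Phi^{-1/2})$. Since $n^{-1/2}\le\Phi^{-1/2}+\sqrt\Phi/n$, Theorem~\ref{thm:upper} yields the bound, and with it the sufficiency.

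\emph{Necessity.} Suppose that $\Phi$ is bounded along a subsequence. If $N>0$, some injection of $D$ into $[n]$ maps all the faces contained in $D$ to open sets. These are at most $n^{|D|}$ increasing events, each of probability $\pi(D)\le\Phi/n^2$. By Harris' inequality, for large $n$,
\[
\Prob(N=0)\ge(1-\pi(D))^{n^{|D|}}\ge e^{-2\Phi}.
\]
Along the subsequence, $\tilde N$ has an atom whose mass is bounded below. It cannot converge to the normal law.
\end{proof}

\begin{remark}
The minimum in $\Phi$ has to run over vertex sets. It cannot be restricted to subhypergraphs, as it is in the last theorem of \cite{DV}. To see this, let $G$ be obtained from $K_6$ by adding a private third vertex to each edge, and take $\HH^0$ complete, $p_2=n^{-2/5}$ and $p_3=n^{-1/10}$. A subhypergraph of $G$ with $j\ge1$ hyperedges has an expected number of copies of order at least $(np_2^2p_3)^j=n^{j/10}$, which diverges. However, $\Phi\le n^6p_2^{15}=1$, so the count is not asymptotically normal.
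\end{remark}

\begin{thebibliography}{99}

\bibitem{Au} T. Austin, \emph{On exchangeable random variables and the statistics of large graphs and hypergraphs}, Probab. Surv. 5 (2008).

\bibitem{BKR} A. D. Barbour, M. Karo\'nski and A. Ruci\'nski, \emph{A central limit theorem for decomposable random variables with applications to random graphs}, J. Combin. Theory Ser. B 47 (1989).

\bibitem{BCJ} B. B. Bhattacharya, A. Chatterjee and S. Janson, \emph{Fluctuations of subgraph counts in graphon based random graphs}, Combin. Probab. Comput. 32 (2023).

\bibitem{BDM} B. B. Bhattacharya, S. Das and S. Mukherjee, \emph{Motif estimation via subgraph sampling: the fourth-moment phenomenon}, Ann. Statist. 50 (2022).

\bibitem{BCL} P. J. Bickel, A. Chen and E. Levina, \emph{The method of moments and degree distributions for network models}, Ann. Statist. 39 (2011).

\bibitem{CSZ} Z.-J. Cai, Q.-M. Shao and Z.-S. Zhang, \emph{Refined Berry--Esseen bounds under local dependence}, arXiv:2602.02217.

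\bibitem{Ch} Sourav Chatterjee, \emph{A new method of normal approximation}, Ann. Probab. 36 (2008).

\bibitem{CCCB} Sayak Chatterjee, A. Chatterjee, A. Chakraborty and B. B. Bhattacharya, \emph{Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs}, preprint, 2025.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.

\bibitem{dJ96} P. de Jong, \emph{A central limit theorem with applications to random hypergraphs}, Random Structures Algorithms 8 (1996).

\bibitem{DV} L. Decreusefond and C. Vuong, \emph{Malliavin structure for conditionally independent random variables}, arXiv:2404.03931.

\bibitem{DP} C. D\"obler and G. Peccati, \emph{Quantitative de Jong theorems in any dimension}, Electron. J. Probab. 22 (2017).

\bibitem{GU} \emph{Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency}, arXiv:2612.39910.

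\bibitem{HB} P. Hall and A. D. Barbour, \emph{Reversing the Berry--Esseen inequality}, Proc. Amer. Math. Soc. 90 (1984).

\bibitem{JJ} S. R. Jammalamadaka and S. Janson, \emph{Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances}, Ann. Probab. 14 (1986).

\bibitem{JN} S. Janson and K. Nowicki, \emph{The asymptotic distributions of generalized U-statistics with applications to random graphs}, Probab. Theory Related Fields 90 (1991).

\bibitem{Ka} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}, Springer, 2005.

\bibitem{KR} G. Kaur and A. R\"ollin, \emph{Higher-order fluctuations in dense random graph models}, Electron. J. Probab. 26 (2021).

\bibitem{LP} R. Lachi\`eze-Rey and G. Peccati, \emph{Fine Gaussian fluctuations on the Poisson space, I: contractions, cumulants and geometric random graphs}, Electron. J. Probab. 18 (2013).

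\bibitem{LPS} G. Last, G. Peccati and M. Schulte, \emph{Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization}, Probab. Theory Related Fields 165 (2016).

\bibitem{PS} N. Privault and G. Serafin, \emph{Normal approximation for sums of weighted U-statistics: application to Kolmogorov bounds in random subgraph counting}, Bernoulli 26 (2020).

\bibitem{Ru} A. Ruci\'nski, \emph{When are small subgraphs of a random graph normally distributed?}, Probab. Theory Related Fields 78 (1988).

\bibitem{ZFH} S. Zhang, Q. Feng and Z. Hu, \emph{Asymptotic normality for triangle counting in the sparse $\beta$-model}, arXiv:2603.01395.

\bibitem{ZX} Y. Zhang and D. Xia, \emph{Edgeworth expansions for network moments}, Ann. Statist. 50 (2022).

\bibitem{Zh} Z.-S. Zhang, \emph{Berry--Esseen bounds for generalized U-statistics}, Electron. J. Probab. 27 (2022).

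\end{thebibliography}

\end{document}
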